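# Offline Policy Optimization at the Irreducible Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization (OPO) with no assumption on the data coverage or on the form of the environment. The data then leave a set of plausible environments, and the least worst-case regret over this set is an *irreducible regret* of the instance. We show that the pessimistic (maximin) policy can exceed it by an unbounded factor. In contrast, a single linear program attains it up to a universal constant for every discount factor $\gamma\ge1/2$. The guarantee covers unknown transitions, unvisited state-action pairs and non-rectangular likelihood regions. In the infinite-data limit, we determine the best factor attainable in polynomial time. With $A$ actions it is $1+(1-\gamma)/(1-\gamma/A)$: maximizing a fixed weighted average of the endpoints of the optimal value interval attains it, and any smaller factor implies $\mathrm P=\mathrm{NP}$.

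## 1 Introduction

Offline policy optimization (OPO) is the task of choosing a good decision-making policy from a fixed dataset. Its guarantees usually rest on sufficient exploration and realizability, and neither condition is easy to check.

The paper *Offline Policy Interval Estimation without Sufficient Exploration or Realizability* (henceforth [OPI]) describes what remains of policy *evaluation* without them. Each policy has an optimal interval of values, whose width is an irreducible bias. Policies are evaluated in order to choose among them, however, and separate intervals do not say how to choose. Two policies may depend on the same unknown transitions, so their values can be uncertain even when their ranking is clear.

Our objective is to solve this decision problem. We first characterize the *irreducible regret*, the counterpart of the minimax bias, when the sample size is infinite (Section 4). We then pose the problem for finite samples and partially correct models: on every instance, find a policy whose worst-case regret is within a constant factor of the irreducible regret (Section 5). Both the maximin policy and the plug-in policy fail at this (Proposition 5.1).

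The main obstacle is that values are nonlinear in the transitions. We overcome it by reflecting each plausible environment through the fitted model. For all policies at once, the average of the two resulting values lies in an interval whose width scales with the *squared* model error (Section 6). This leads to a linear program that solves the problem (Theorem 7.1). For infinite data, we obtain matching algorithmic and hardness results (Theorems 7.3 and 7.4).

Section 2 reviews earlier work and Section 3 fixes the setting.

**Mathematical notation.** All outcome distributions are discrete. For a nonnegative measure $\mu$, let $|\mu|$ be its mass and $\langle f,\mu\rangle:=\sum_x f(x)\mu(x)$. Let $a_+:=a\vee0$. We use three divergences,

$$H^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2,\qquad \mathrm{KL}(P,Q):=\sum P\ln\frac PQ,\qquad \chi^2(P,Q):=\sum\frac{(P-Q)^2}{Q},$$

which satisfy $H^2\le \mathrm{KL}\le\chi^2$.

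## 2 Related Work

Methods that choose a policy from a set of plausible environments fall into two groups, maximin and minimax-regret methods (Table 1).

The maximin methods optimize the worst-case value. They include robust dynamic programming (Iyengar, 2005; Wiesemann et al., 2013) and underlie pessimistic offline learning (Yu et al., 2020; Jin et al., 2021). Yin and Wang (2021) and Miyaguchi (2024) allow arbitrary data support, and van der Laan and Kallus (2026) estimate the worst-case value with function approximation. These guarantees do not compare the regret with the best one attainable on the given instance. Xiao et al. (2021) and Liu et al. (2026) study limitations of pessimism. The latter derive a decision rule in the style of the decision-estimation coefficient (Foster et al., 2021), of which our irreducible regret is also an offline relative.

The minimax-regret methods optimize our criterion, which Manski (2007) applied to treatment choice with missing outcomes. For MDPs, exact computation is NP-hard already with uncertain rewards (Xu and Mannor, 2009), as is a baseline-relative variant with uncertain transitions (Petrik et al., 2016). Algorithms for uncertain transitions work with an explicit sample of environments (Ahmed et al., 2013; Rigter et al., 2021). The closest earlier result is that the midpoint scenario gives a factor of 2 for *linear* objectives with interval coefficients (Kasperski and Zieliński, 2006; Conde, 2010). Our upper bounds build on its reflection argument. We know of no earlier constant-factor guarantee with uncertain transitions.

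Our hardness proof uses two standard devices: a partition-system gadget in the manner of Feige (1998), and pruning of the self-reduction tree of SAT, as in work on approximable sets (Beigel et al., 1995).

Table 1: Worst-case regret divided by the irreducible regret, with $\kappa$ as in (1).

| Method | Uncertain | Region | Ratio |
|---|---|---|---|
| Midpoint | Rewards only | Intervals | $2$ |
| Maximin or plug-in | Rewards, transitions | Definition 5.1 | Unbounded |
| Theorem 7.1 | Rewards, transitions | Definition 5.1 | At most $48$ for $\gamma\ge1/2$ |
| Theorem 7.3 | Rewards, transitions | Infinite data | $1+\kappa$, optimal unless $\mathrm P=\mathrm{NP}$ |

## 3 Preliminaries

**Offline policy optimization.** The state space $\mathcal S$ is countably infinite, so the data never exhaust it. There are $A\ge2$ actions, a discount factor $\gamma\in(0,1)$ and a known, finitely supported initial distribution $\iota$. An environment $M$ assigns to each pair $x=(s,a)$ a distribution $M_x$ of the outcome $(r,s')\in[0,1]\times\mathcal S$. Policies may be randomized and history-dependent, so they may keep learning after deployment. Put

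$$J_M(\pi):=(1-\gamma)\,\mathbb E^{M,\pi}\sum_{t\ge0}\gamma^tr_t,\qquad \mathrm{Reg}_M(\pi):=\sup_pJ_M(p)-J_M(\pi).$$

**Fitted model.** The data provide a finite set $\mathcal S_0\supset\operatorname{supp}\iota$. Let $\mathcal X$ be the set of pairs with state in $\mathcal S_0$. For each $x\in\mathcal X$ we have a fitted law $\hat M_x$ with finite support in $[0,1]\times\mathcal S_0$, mean reward $\hat\rho(x)$ and next-state law $\hat T(\cdot|x)$. At unvisited pairs, $\hat M_x$ is an arbitrary placeholder. States outside $\mathcal S_0$ are called *unseen*.

**Stopped occupancy measures.** A stopping rule observes the history and the proposed pair $x_t$, and may stop, possibly at random, before $x_t$ is executed. If $\sigma$ is the stopping time, the *flow* of a policy with this rule is

$$\mu(x):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^{\hat M,\pi}(x_t=x,\ \sigma>t).$$

It satisfies $1-|\mu|=\mathbb E\gamma^\sigma$ and belongs to the polytope

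$$\mathcal F:=\Big\{\mu\in\mathbb R_{\ge0}^{\mathcal X}:\ \sum_a\mu(s,a)\le(1-\gamma)\iota(s)+\gamma\sum_x\hat T(s|x)\mu(x)\ \text{ for all }s\in\mathcal S_0\Big\}.$$

Conversely, every $\mu\in\mathcal F$ is a flow of the stationary policy $\pi_\mu(a|s)\propto\mu(s,a)$, defined arbitrarily elsewhere. To see this, continue at $s$ with probability equal to the ratio of the two sides of the constraint, with $0/0:=0$. Both $\mu$ and the resulting flow are then fixed points of the same $\ell_1$-contraction. In the terminology of [OPI], $1-|\mu|$ is the TV norm of the distributional Bellman residual.

**Locks.** A *lock* with payoffs $(c_l)_{l\ge1}$ is a chain of unseen states $z_1,z_2,\dots$. At $z_l$, one key action pays $c_l$ and leads to $z_{l+1}$. Every other action leads to zero reward forever. If the keys are independent and uniform, any fixed policy passes the first $l$ states with average probability $A^{-l}$. This motivates the constant

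$$\kappa:=(1-\gamma)\sum_{l\ge0}(\gamma/A)^l=\frac{1-\gamma}{1-\gamma/A}.\tag{1}$$

For $\gamma\ge1/2$ we have $1-\kappa\ge1/3$.

## 4 Irreducible Regret in Offline Policy Optimization

**Definition 4.1** (Irreducible regret). *For a set $\mathcal C$ of environments, let*

$$\mathrm{Reg}_{\mathcal C}(\pi):=\sup_{M\in\mathcal C}\mathrm{Reg}_M(\pi),\qquad R_\star(\mathcal C):=\inf_\pi \mathrm{Reg}_{\mathcal C}(\pi).$$

We begin with infinite data supported on $\mathcal K\subset\mathcal X$. The indistinguishable environments form the set

$$\mathcal C_{\mathcal K}:=\{M:M_x=\hat M_x\text{ for all }x\in\mathcal K\}.$$

Let $\sigma$ be the first time that $x_t\notin\mathcal K$, and define

$$J_-(\pi):=(1-\gamma)\mathbb E\sum_{t<\sigma}\gamma^tr_t,\qquad e_\pi(x):=\mathbb E[\gamma^\sigma;\ x_\sigma=x],\qquad J_+(\pi):=J_-(\pi)+|e_\pi|.$$

These quantities are the same for all $M\in\mathcal C_{\mathcal K}$. Up to the scaling of rewards, $[J_-(\pi),J_+(\pi)]$ is the optimal interval of [OPI]. The regret depends in addition on *where* the policies leave the data. Put

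$$h(a,b):=(1-\gamma)\sum_{l\ge0}\gamma^l(a-A^{-l}b)_+,$$

$$G(p,\pi):=J_-(p)-J_-(\pi)+\sum_{x\in\mathcal X\setminus\mathcal K}h\big(e_p(x),e_\pi(x)\big).$$

Call a policy *blind* if it acts uniformly at random at all times $t>\sigma$.

**Theorem 4.1.** *Every policy satisfies $\mathrm{Reg}_{\mathcal C_{\mathcal K}}(\pi)\ge\sup_pG(p,\pi)$, with equality if $\pi$ is blind. Hence $R_\star(\mathcal C_{\mathcal K})=\inf_\pi\sup_pG(p,\pi)$.*

The worst environments place a lock behind each unexplored pair. The proofs for this section are in Section A.

The function $h$ is convex. It is nondecreasing and 1-Lipschitz in $a$, and nonincreasing and $\kappa$-Lipschitz in $b$. Since $h(a,0)=a$ and $h(b,b)=(1-\kappa)b$, we have for $a,b\ge0$

$$(a-b)_+\vee(a-\kappa b)\ \le\ h(a,b)\ \le\ a\wedge\{(1-\kappa)b+(a-b)_+\}.\tag{2}$$

**Corollary 4.2.** *With $g:=\sup_\pi J_+(\pi)-\sup_\pi J_-(\pi)$, we have $(1-\kappa)g\le R_\star(\mathcal C_{\mathcal K})\le g$.*

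Thus some regret is unavoidable unless the best lower endpoint reaches the best upper endpoint.

## 5 Problem Setup: Minimax-Regret OPO

With finite data, the fitted model is only partially correct even on the explored pairs.

**Definition 5.1** (Confidence region). *Fix $D\in\{H^2,\mathrm{KL},\chi^2\}$, finitely many weight functions $n_j:\mathcal X\to\mathbb R_{\ge0}$ and budgets $b_j\ge0$. With $0\cdot\infty:=0$, the associated confidence region is*

$$\mathcal C:=\Big\{M:\ \sum_{x\in\mathcal X}n_j(x)\,D(\hat M_x,M_x)\le b_j\ \text{ for all }j\Big\}.$$

One constraint per pair gives a rectangular region. A single KL constraint weighted by the sample counts, with $\hat M$ the empirical model, gives the likelihood-ratio region. The indicator of $\mathcal K$ with budget zero gives $\mathcal C_{\mathcal K}$.

**Definition 5.2** (Approximate minimaxity). *A policy $\pi$ is $\alpha$-minimax for $\mathcal C$ if $\mathrm{Reg}_{\mathcal C}(\pi)\le\alpha R_\star(\mathcal C)$.*

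**Problem 5.1** (Minimax-regret OPO). *Given a confidence region, compute an $\alpha$-minimax policy in polynomial time, with $\alpha$ independent of the instance.*

Inputs are explicit lists of rational numbers. Computing a policy means computing its action probabilities at any given history. The two standard rules do not solve the problem.

**Proposition 5.1.** *Fix $\gamma$, $A$ and $D$. There is no finite $\alpha$ for which the maximizer of $\inf_{M\in\mathcal C}J_M(\pi)$ is always $\alpha$-minimax. Its ratio can be $\Omega(\sqrt n)$ with a single uncertain pair of budget $1/n$. The ratio of the maximizer of $J_{\hat M}(\pi)$ is also unbounded.*

The proof is in Section B.

## 6 Theoretical Foundation of Minimax-Regret OPO

Throughout, let $k:=2$ if $D=H^2$ and $k:=3$ otherwise. Define

$$\mathcal E:=\Big\{d\in[0,\tfrac12]^{\mathcal X}:\sum_xn_j(x)d(x)\le b_j\text{ for all }j\Big\},\qquad d_M(x):=H^2(\hat M_x,M_x)\wedge\tfrac12 .$$

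If $M\in\mathcal C$, then $d_M\in\mathcal E$. The proofs for this section are in Section C.

First, each environment has a reflection such that the *geometric* mean of the two nearly dominates the fitted model.

**Lemma 6.1** (Reflection). *For every $M\in\mathcal C$ there are $M'\in\mathcal C$ and nonnegative measures $\tilde M_x$ such that, for all $x\in\mathcal X$,*

$$\tilde M_x\le\hat M_x,\qquad \tilde M_x\le M_x^{1/k}(M_x')^{1-1/k},\qquad 1-|\tilde M_x|\le2d_M(x).$$

Geometric means commute with products along a trajectory. Applying the AM–GM inequality to whole trajectories therefore gives the following interval.

**Theorem 6.2.** *Let $\bar J:=\frac1kJ_M+(1-\frac1k)J_{M'}$, with $M,M'$ as in Lemma 6.1. For every policy $\pi$ and every stopping rule with flow $\mu$,*

$$\langle\hat\rho,\mu\rangle-\frac{2\langle d_M,\mu\rangle}{1-\gamma}\ \le\ \bar J(\pi)\ \le\ \langle\hat\rho,\mu\rangle+1-|\mu|+\frac{2\langle d_M,\mu\rangle}{1-\gamma}.$$

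The individual errors $J_M-J_{\hat M}$ can be of order $\sqrt{d_M}$, but they cancel in $\bar J$. The remaining width is a regret that no policy can avoid.

**Lemma 6.3.** *For every $d\in\mathcal E$ there is a random environment $M''\in\mathcal C$, nonrandom on $\mathcal X$, with the following property. Let $\pi$ be any policy, and let $\mu$ be its flow when each proposed pair $x$ triggers a stop with probability $d(x)/(1+d(x))$. Then*

$$1-|\mu|=\frac{\langle d,\mu\rangle}{1-\gamma}\le\frac{\mathbb E\,\mathrm{Reg}_{M''}(\pi)}{1-\kappa}.$$

## 7 Computation of Near-Minimax Policies

### 7.1 General confidence regions

We maximize the lower endpoint in Theorem 6.2. Let

$$F(\mu,d):=\langle\hat\rho,\mu\rangle-\frac{2\langle d,\mu\rangle}{1-\gamma}.$$

Dualizing the inner problem in $\max_{\mu\in\mathcal F}\min_{d\in\mathcal E}F(\mu,d)$ gives one linear program.

---

**Algorithm 7.1:** Second-order pessimism

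1. Over $\mu\in\mathcal F$, $y\ge0$ and $z\ge0$ with $\mu\le\sum_jy_jn_j+z$, maximize
$$\langle\hat\rho,\mu\rangle-\frac{2\sum_jb_jy_j+|z|}{1-\gamma}.$$
2. Return $\hat\pi:=\pi_{\hat\mu}$, where $\hat\mu$ is an optimal flow.

---

For a rectangular region, this is planning in $\hat M$ with a reward penalty and an option to quit. With budgets of order $1/n(x)$, the penalty is of order $1/n(x)$, whereas lower confidence bounds use $1/\sqrt{n(x)}$.

We now state the main result. Let $\hat\mu_\pi$ be the unstopped flow of $\pi$, and let $\bar\eta(\pi):=\max_{d\in\mathcal E}\langle d,\hat\mu_\pi\rangle/(1-\gamma)$.

**Theorem 7.1.** *For every confidence region, the stationary policy $\hat\pi$ satisfies*

$$\mathrm{Reg}_{\mathcal C}(\hat\pi)\le C\,R_\star(\mathcal C),\qquad C:=k\Big(1+\frac5{1-\kappa}\Big).\tag{3}$$

*In particular, $C\le16k\le48$ for all $\gamma\ge1/2$. Moreover, for every policy $\pi$,*

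$$\mathrm{Reg}_{\mathcal C}(\hat\pi)\le k\,\mathrm{Reg}_{\mathcal C}(\pi)+5k\,\bar\eta(\pi).\tag{4}$$

*Proof.* The function $F$ is affine in each argument on a product of polytopes. By the minimax theorem there is $d^*\in\mathcal E$ such that

$$F(\mu,d^*)\le F(\hat\mu,d)\qquad\text{for all }\mu\in\mathcal F,\ d\in\mathcal E.$$

Fix $M\in\mathcal C$. Take $M'$ from Lemma 6.1, and take $M''$ from Lemma 6.3 with $\bar d:=(d_M+d^*)/2\in\mathcal E$.

Let $\pi$ be any policy and $\mu$ its flow in Lemma 6.3. Put $\eta:=1-|\mu|=\langle\bar d,\mu\rangle/(1-\gamma)$. The lower bound in Theorem 6.2 gives

$$\bar J(\hat\pi)\ge F(\hat\mu,d_M)\ge F(\mu,d^*).$$

Subtracting this from the upper bound for $\pi$ yields

$$\bar J(\pi)-\bar J(\hat\pi)\le1-|\mu|+\frac{2\langle d_M+d^*,\mu\rangle}{1-\gamma}=5\eta .$$

Multiply by $k$ and use $J_{M'}(\hat\pi)-J_{M'}(\pi)\le\mathrm{Reg}_{M'}(\pi)$ to get

$$\mathrm{Reg}_M(\hat\pi)\le\mathrm{Reg}_M(\pi)+(k-1)\mathrm{Reg}_{M'}(\pi)+5k\eta.$$

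Since $\mu\le\hat\mu_\pi$, we have $\eta\le\bar\eta(\pi)$, which proves (4). Bounding $\eta$ by Lemma 6.3 instead gives

$$\mathrm{Reg}_M(\hat\pi)\le\mathrm{Reg}_M(\pi)+(k-1)\mathrm{Reg}_{M'}(\pi)+\frac{5k}{1-\kappa}\mathbb E\,\mathrm{Reg}_{M''}(\pi).\tag{5}$$

The right side is at most $C\,\mathrm{Reg}_{\mathcal C}(\pi)$, which proves (3). $\square$

Inequality (4) uses no lock, so it also holds when the state space is known to equal $\mathcal S_0$.

The environments in (5) do not depend on $\pi$. This makes the irreducible regret a statistical lower bound as well.

**Corollary 7.2.** *Let $\mathcal C=\{M:\sum_xn(x)H^2(\hat M_x,M_x)\le1/36\}$. Any learner that receives $n(x)$ independent outcomes at each $x\in\mathcal X$ has worst-case expected regret over $\mathcal C$ at least $R_\star(\mathcal C)/(2C)$.*

*Proof.* The divergence $H^2$ is subadditive over products, and the total variation distance is at most $H$. So the data laws under $M,M',M''$ are each within distance $1/6$ of the law under $\hat M$. Their pointwise minimum thus has mass at least $1/2$. Apply (5) to the learner's output, integrate against this minimum, and take the supremum over $M$. $\square$

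### 7.2 The best possible factor

With infinite data, the endpoints of the optimal intervals suffice for a smaller factor. The rule is the criterion of Hurwicz (1951) with a specific coefficient.

**Theorem 7.3.** *Let $\pi^\circ$ be a blind policy maximizing*

$$\frac{J_-(\pi)+\kappa J_+(\pi)}{1+\kappa}.$$

*Then $\pi^\circ$ is $(1+\kappa)$-minimax for $\mathcal C_{\mathcal K}$. Such a policy can be computed in polynomial time.*

*Proof.* The objective is the value in the finite MDP where each unexplored pair pays $\kappa/(1+\kappa)$ forever, so linear programming finds a maximizer.

For any $p,\pi$, the monotonicity and Lipschitz property of $h$ give

$$G(p,\pi^\circ)-G(p,\pi)\le J_-(\pi)-J_-(\pi^\circ)+\kappa\sum_x(e_\pi-e_{\pi^\circ})_+(x).$$

By (2),

$$\sum_x(e_\pi-e_{\pi^\circ})_+=|e_\pi|-|e_{\pi^\circ}|+\sum_x(e_{\pi^\circ}-e_\pi)_+\le J_+(\pi)-J_+(\pi^\circ)+G(\pi^\circ,\pi).$$

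The optimality of $\pi^\circ$ now yields $G(p,\pi^\circ)\le G(p,\pi)+\kappa G(\pi^\circ,\pi)$. Apply Theorem 4.1. $\square$

The rule moves from the midpoint of the interval as $\gamma\to0$ to its lower endpoint as $\gamma\to1$. It ignores where the policies leave the data. Nevertheless, no efficient algorithm has a better worst-case factor.

**Theorem 7.4.** *Fix a rational $\gamma\in(0,1)$, $A\ge2$ and $D$. Each of the following, if possible in polynomial time, implies $\mathrm P=\mathrm{NP}$:*

*(a) computing an $\alpha$-minimax policy for every $\mathcal C_{\mathcal K}$, for some $\alpha<1+\kappa$;*

*(b) computing an $\alpha$-minimax policy for every rectangular confidence region, for some $\alpha<2$;*

*(c) approximating the number $R_\star(\mathcal C)$ within some constant factor for every rectangular confidence region.*

The proof is in Section D. Part (b) persists if an additive error $O(\sup_\pi\bar\eta(\pi))$ is allowed, so the leading factor 2 in (4) is optimal for Hellinger regions. Theorem 7.1 and part (c) together show that a near-minimax policy is easy to find although its worst-case regret is hard to estimate.

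## 8 Conclusion

We have characterized the irreducible regret of OPO with infinite data and found the exact factor to which it can be approached efficiently. For finite-sample confidence regions, one linear program approaches it within a constant that does not depend on the horizon, the size of the model or the coverage.

Three limitations remain. The constant in (3) is not known to be optimal, and it grows as $\gamma\to0$. The multiplicative bound uses the possibility of unseen states, and without them we prove only (4). Finally, the guarantee is relative to the given region, and a region with high coverage probability is generally larger than the one in Corollary 7.2.

## A Proofs of Theorem 4.1 and Corollary 4.2

For $M\in\mathcal C_{\mathcal K}$ and any policy $p$,

$$J_M(p)=J_-(p)+(1-\gamma)\sum_{x\in\mathcal X\setminus\mathcal K}\sum_{l\ge0}\gamma^l\,\mathbb E^{M,p}[\gamma^\sigma r_{\sigma+l};\ x_\sigma=x].\tag{6}$$

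**Lower bound.** Fix $p$ and $\pi$. For each $x\in\mathcal X\setminus\mathcal K$, put $c_l(x):=\mathbf 1\{e_p(x)>A^{-l}e_\pi(x)\}$. Let $x$ pay $c_0(x)$ and lead to its own lock with payoffs $(c_l(x))_{l\ge1}$.

Compare $\pi$ with the policy that follows $p$ through time $\sigma$ and then plays the keys. Averaged over the keys, the difference between their expectations in (6) is

$$c_l(x)\big(e_p(x)-A^{-l}e_\pi(x)\big)=\big(e_p(x)-A^{-l}e_\pi(x)\big)_+.$$

Hence the average regret of $\pi$ is at least $G(p,\pi)$.

**Upper bound.** Let $\pi$ be blind and $M\in\mathcal C_{\mathcal K}$. Let $v$ be the expected reward $l$ steps after $x$ under uniform actions. Under any policy and after any history ending in $x$, each continuation with $l$ further actions has at most $A^l$ times its probability under uniform actions. The expected reward at that step is therefore at most $v':=1\wedge A^lv$.

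The difference between the expectations in (6) for $p$ and $\pi$ is thus at most

$$e_p(x)v'-e_\pi(x)v\le\big(e_p(x)-A^{-l}e_\pi(x)\big)v'\le\big(e_p(x)-A^{-l}e_\pi(x)\big)_+.$$

Summing gives $J_M(p)-J_M(\pi)\le G(p,\pi)$. Making a policy blind changes neither $J_-$ nor $e_\pi$, so the formula for $R_\star$ follows. $\square$

**Corollary 4.2.** A maximizer of $J_-$ has regret at most $g$. Conversely, fix $\pi$. Taking $p$ to maximize $J_+$ and using (2) gives $G(p,\pi)\ge g-\kappa|e_\pi|$. Also $G(\pi,\pi)=(1-\kappa)|e_\pi|$. Averaging these bounds with weights $1-\kappa$ and $\kappa$ gives $\sup_pG(p,\pi)\ge(1-\kappa)g$. $\square$

## B Proof of Proposition 5.1

We first define a component that is also used in Section D. A *$\tau$-coin* is a pair whose fitted law pays 0 or 1 with equal probability and moves to a known absorbing state of reward zero. Its individual budget is $\tau^2$, $2\tau^2$ or $4\tau^2$ for $D=H^2$, $\mathrm{KL}$ or $\chi^2$, respectively.

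Suppose an admissible law gives the two fitted outcomes masses $\frac12+\theta_0$ and $\frac12+\theta_1$, and gives mass $\epsilon=-\theta_0-\theta_1$ to all others. Since $H^2\le D$, we have $\epsilon=O(\tau^2)$ and $\theta_i=O(\tau)$. Taylor expansion gives

$$D=\epsilon+c_D(\theta_0^2+\theta_1^2)+O(\tau^3),\qquad c_D=\tfrac12,\ 1,\ 2\ \text{ respectively}.$$

So the extreme mean rewards are $\frac12\pm(\tau+o(\tau))$, and later rewards contribute $O(\tau^2)$. The extremes are attained with $\epsilon=0$, since moving outside mass onto a fitted outcome does not increase $D$.

**Maximin.** At the initial state, let action 1 be a $\tau$-coin with least admissible mean $\ell$. Let the other actions pay the known reward $\ell+\tau^2$ and then zero forever.

Playing action 1 with probability $t$ has worst-case value $(1-\gamma)(\ell+(1-t)\tau^2)$. The maximin policy thus has $t=0$, and its worst-case regret is at least $(1-\gamma)(2\tau-o(\tau))$. Playing action 1 has worst-case regret $O(\tau^2)$. The ratio is $\Omega(1/\tau)$.

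**Plug-in.** In the fitted model, let all actions lead to a known absorbing state of reward 1. Let action 1 have fitted reward 1 and budget 1, and let the others have known reward $1-t$. Then $R_\star\le t$.

The plug-in policy chooses action 1. The region allows this action to pay 0 with probability $1/2$, so its worst-case regret is at least $(1-\gamma)(\frac12-t)$. Let $t\to0$. $\square$

## C Proofs for Section 6

### C.1 Proof of Lemma 6.1

Fix $x\in\mathcal X$, and write $P=\hat M_x$, $Q=M_x$ and $a:=\sum\sqrt{PQ}=1-H^2(P,Q)/2$. Reflect $\sqrt Q$ through the line spanned by $\sqrt P$:

$$f:=2a\sqrt P-\sqrt Q,\qquad Q^\circ:=f^2.$$

Then $\sum f^2=1$ and $\sum\sqrt{PQ^\circ}\ge\sum\sqrt Pf=a$. So $Q^\circ$ is a distribution with $H^2(P,Q^\circ)\le H^2(P,Q)$.

Let $\tilde M_x$ be the positive part of

$$\sqrt Q\,f=a^2P-(\sqrt Q-a\sqrt P)^2.$$

Then $\tilde M_x\le P$ and $\tilde M_x\le\sqrt{QQ^\circ}$. Moreover,

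$$|\tilde M_x|\ge2a^2-1\ge4a-3=1-2H^2(P,Q).$$

Together with $|\tilde M_x|\ge0$, this gives $1-|\tilde M_x|\le2d_M(x)$.

If $D=H^2$, take $M'_x:=Q^\circ$. Otherwise take $M'_x:=(P+Q^\circ)/2$. In the latter case, $Q(M'_x)^2\ge QQ^\circ P\ge\tilde M_x^3$ and

$$D(P,M'_x)\le\chi^2(P,M'_x)=\sum\frac{(P-Q^\circ)^2}{2(P+Q^\circ)}\le H^2(P,Q^\circ)\le D(P,Q).$$

In both cases no divergence increases. Setting $M'_x:=M_x$ outside $\mathcal X$ gives $M'\in\mathcal C$. $\square$

### C.2 Proof of Theorem 6.2

Let $N$ be an independent time with $\mathbb P(N=t)=(1-\gamma)\gamma^t$, so that $J_M(\pi)=\mathbb E\,r_N$. An episode $\xi=(N,x_0,o_0,\dots,x_N,o_N)$, with outcomes $o_t=(r_t,s_{t+1})$, has probability

$$P_M(\xi)=\phi(\xi)\prod_{t\le N}M_{x_t}(o_t).$$

Here $\phi$ collects the probabilities of $N$, the initial state and the actions. It does not depend on $M$.

Let $\psi(\xi)$ be the probability that the rule does not stop at times $0,\dots,N$ along $\xi$. On episodes whose pairs all lie in $\mathcal X$, define

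$$\hat P:=\psi\phi\prod_t\hat M_{x_t}(o_t),\qquad \tilde P:=\psi\phi\prod_t\tilde M_{x_t}(o_t),$$

and set both to zero elsewhere. Then $|\hat P|=|\mu|$ and $\langle r_N,\hat P\rangle=\langle\hat\rho,\mu\rangle$. By Lemma 6.1 and the weighted AM–GM inequality,

$$\tilde P\le\hat P,\qquad\tilde P\le P_M^{1/k}P_{M'}^{1-1/k}\le\tfrac1kP_M+(1-\tfrac1k)P_{M'}.\tag{7}$$

The measure $\tilde P$ arises from $\hat P$ by discarding the episode at step $t$ with probability $1-\tilde M_{x_t}(o_t)/\hat M_{x_t}(o_t)$. A discard at step $t$ requires $N\ge t$ and $\sigma>t$. By the union bound,

$$\Lambda:=|\hat P|-|\tilde P|\le\sum_t\gamma^t\,\mathbb E^{\hat M,\pi}\big[1-|\tilde M_{x_t}|;\ \sigma>t\big]\le\frac{2\langle d_M,\mu\rangle}{1-\gamma}.$$

Integrating the $[0,1]$-valued functions $r_N$ and $1-r_N$ in (7) gives

$$\bar J(\pi)\ge\langle\hat\rho,\mu\rangle-\Lambda,\qquad 1-\bar J(\pi)\ge|\mu|-\langle\hat\rho,\mu\rangle-\Lambda.$$

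These are the two claimed bounds. $\square$

### C.3 Proof of Lemma 6.3

Let $\epsilon:=d/(1+d)$. Take a lock with random keys and all payoffs equal to 1, and put

$$M''_x:=(1-\epsilon(x))\hat M_x+\epsilon(x)\delta_{(0,z_1)},\qquad x\in\mathcal X.$$

Then $\chi^2(\hat M_x,M''_x)=\epsilon(x)/(1-\epsilon(x))=d(x)$, so $M''\in\mathcal C$.

Up to the time $\sigma$ of the jump to $z_1$, the process under $M''$ has the law of the stopped process under $\hat M$. We have

$$\mathbb P(x_t=x,\sigma=t)=d(x)\,\mathbb P(x_t=x,\sigma>t).$$

Multiplying by $\gamma^t$ and summing gives $1-|\mu|=\mathbb E\gamma^\sigma=\langle d,\mu\rangle/(1-\gamma)$.

Now follow $\pi$ until the jump and play the keys afterwards. Averaged over the keys, this improves on $\pi$ by

$$\mathbb E\gamma^\sigma\cdot(1-\gamma)\sum_{l\ge1}\gamma^l(1-A^{-l})=(1-\kappa)\,\mathbb E\gamma^\sigma.\qquad\square$$

## D Proof of Theorem 7.4

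We use the following form of the PCP and parallel repetition theorems.

**Theorem D.1** (Arora et al., 1998; Raz, 1998). *For every $s>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from Boolean formulas to bipartite multigraphs $(U,V,E)$ with maps $\varphi_e:\Sigma\to\Sigma'$, $e\in E$, with the following property. Say that a labeling $\lambda$ satisfies $e=(u,v)$ if $\varphi_e(\lambda(u))=\lambda(v)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $s$ of the edges.*

Fix an integer constant $m\ge3$. Put $\delta:=m^{-2}$, $q:=2/\delta^2$ and $s:=\delta^2/q$.

Below, a choice among constantly many alternatives is implemented by a deterministic $A$-ary tree of fixed depth. Surplus leaves repeat an alternative. Unless stated otherwise, pairs are known exactly and pay zero.

### D.1 The gadget

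The gadget of a formula runs as follows.

1. The agent observes the left endpoint $u$ of a uniform edge, and chooses $(\lambda,i)\in\Sigma\times[q]$.
2. A uniform edge $e=(u,v)$ at $u$ is drawn.
3. A vector $\omega\in[q]^{\Sigma'\times[q]}$ is drawn uniformly subject to $\omega_{(\varphi_e(\lambda),i)}=1$. The agent arrives at the *gate* state $(v,\omega)$.

The gadget has polynomial size. We call the distribution of the gate under a policy its *arrival law*.

**Lemma D.2.** *If the formula is unsatisfiable, any two arrival laws satisfy $\sum(\nu-\nu')_+\le\delta$. If it is satisfiable, then for every nonnegative measure $\beta$ on the gates with $|\beta|\le1$, some arrival law satisfies $\sum(\nu-\beta)_+\ge1-\delta$.*

*Proof.* Let $\nu_0$ be the law of $(v,\omega)$ when $v$ is the right endpoint of a uniform edge and $\omega$ is independent and uniform.

Suppose the formula is unsatisfiable. For a given policy, let $p_v$ be the conditional law of $(\varphi_e(\lambda),i)$ given $v$. Label each $u$ at random as the policy does, and label each $v$ with the first coordinate of a mode of $p_v$. This satisfies an expected fraction at least $\mathbb E_v\max_bp_v(b)$ of the edges, so $\mathbb E_v\max_bp_v(b)\le s$.

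The density of $\nu$ with respect to $\nu_0$ is $q\sum_bp_v(b)\mathbf 1\{\omega_b=1\}$. Given $v$, it has mean 1 and variance at most $q\max_bp_v(b)$. Hence $\|\nu-\nu_0\|_1\le\sqrt{qs}=\delta$. The first claim follows from $\sum(\nu-\nu')_+=\frac12\|\nu-\nu'\|_1$.

Now let $\lambda$ satisfy every edge. For fixed $i$, choosing $(\lambda(u),i)$ gives the arrival law $\nu_i=q\,\nu_0\,\mathbf 1\{\omega_{(\lambda(v),i)}=1\}$. Let $f(v,\omega)$ be the fraction of $i\in[q]$ with $\omega_{(\lambda(v),i)}=1$. Then $\langle f^2,\nu_0\rangle\le2/q^2$, and the Cauchy–Schwarz inequality gives

$$\frac1q\sum_{i=1}^q|\nu_i\wedge\beta|=\sum f\cdot(q\nu_0\wedge\beta)\le\sum f\sqrt{q\nu_0\beta}\le\sqrt{2/q}=\delta.$$

So some $i$ has $\sum(\nu_i-\beta)_+=1-|\nu_i\wedge\beta|\ge1-\delta$. $\square$

### D.2 Part (a)

**The instance.** Given formulas $\Phi_1,\dots,\Phi_m$, build disjoint gadgets. The agent first chooses one of $m+1$ options:

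- Option 0 enters a uniformly random gadget.
- Option $i\in[m]$ enters gadget $i$ with probability $1/m$, and otherwise enters a *safe branch*.

All gates are reached at the same constant time $L$. At each gate, one action is unexplored and the others lead to zero reward forever. The safe branch pays $(m-1-\kappa)/(m-1)$ at every time $t\ge L$.

Put $\zeta:=\gamma^L/m$. Then $J_-=0$ under option 0, and $J_-=(m-1-\kappa)\zeta$ under the other options.

Suppose that $\Phi_j$ is unsatisfiable and all the other formulas are satisfiable.

**Upper bound on $R_\star$.** Let $\pi_j$ choose option $j$, take the unexplored action at the gate, and be blind. By the convexity of $h$, it suffices to bound $G(p,\pi_j)$ for policies $p$ that use a single option.

If $p$ uses an option in $[m]$, then (2) gives $G(p,\pi_j)\le|e_p|\le\zeta$. If $p$ uses option 0, each gadget other than $j$ contributes at most $\zeta$. By (2) and Lemma D.2, gadget $j$ contributes at most $(1-\kappa+\delta)\zeta$. Hence

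$$G(p,\pi_j)\le\zeta\{-(m-1-\kappa)+(m-1)+(1-\kappa+\delta)\}=(1+\delta)\zeta.$$

By Theorem 4.1,

$$R_\star\le(1+\delta)\zeta.\tag{8}$$

**Lower bound for an arbitrary policy.** Let $\pi$ choose the options with probabilities $t_0,\dots,t_m$. The restriction of $e_\pi$ to gadget $i$ is $\zeta\beta_i$, where $|\beta_i|\le t_0+t_i\le1$.

Let $p$ choose option 0 and always take the unexplored action. In each gadget $i\ne j$, let it use the arrival law that Lemma D.2 provides against $\beta_i$. By (2),

$$\begin{aligned}G(p,\pi)/\zeta&\ge(m-1)(1-\delta)+1-\kappa(t_0+t_j)-(1-t_0)(m-1-\kappa)\\&=1+\kappa-\kappa t_j+t_0(m-1-2\kappa)-(m-1)\delta\\&\ge1+\kappa-t_j-1/m.\end{aligned}\tag{9}$$

Given $\alpha<1+\kappa$, choose $m$ so that $\alpha(1+m^{-2})<1+\kappa-2/m$. By (8) and (9), every $\alpha$-minimax policy has $t_j>1/m$.

The $t_i$ are determined by the action probabilities at constantly many histories, and some $i\in[m]$ always has $t_i\le1/m$. So the assumed algorithm yields a polynomial-time *selector*. Given $m$ formulas, it returns an index $i$ such that $\Phi_i$ is not the unique unsatisfiable one.

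**Deciding satisfiability.** Given formulas $\Psi_1,\dots,\Psi_m$, apply the selector to $\Phi_i:=\bigvee_{l\ne i}\Psi_l$. If $\Psi_j$ is the only satisfiable member of the list, then $\Phi_j$ is the unique unsatisfiable formula, so $j$ is not returned. Deleting the returned $\Psi_i$ therefore preserves whether the list has a satisfiable member.

Start with a list containing one formula. For each variable in turn, replace every member by its two restrictions. Then apply the deletion step to groups of $m$ members until fewer than $m$ remain. After the last variable, the list consists of constants. This decides SAT in polynomial time. $\square$

### D.3 Parts (b) and (c)

Modify the instance so that the fitted model pays rewards only at time $L$:

- The unexplored action at each gate becomes a $\tau$-coin (Section B).
- The other gate actions pay $\frac12-\tau$.
- The safe branch pays $\frac12-\tau+2\tau\frac{m-2}{m-1}$.

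All pairs other than the coins have budget zero. Let $e_\pi(x)$ be $\gamma^L$ times the probability of playing coin $x$, and let $c(\pi):=(1-t_0)(m-2)\zeta$. If coin $x$ has mean $\frac12-\tau+2\tau v_x$ in $M$, then

$$J_M(\pi)=(1-\gamma)\gamma^L(\tfrac12-\tau)+2\tau(1-\gamma)\{c(\pi)+\langle v,e_\pi\rangle\}+O(\tau^2).$$

By Section B, the $v_x$ range independently over an interval that tends to $[0,1]$ as $\tau\to0$. Since $|e_\pi|\le1$, we have, uniformly in the formulas and in $\pi$,

$$\frac{\mathrm{Reg}_{\mathcal C}(\pi)}{2\tau(1-\gamma)}=\sup_p\Big\{c(p)-c(\pi)+\sum_x(e_p-e_\pi)_+(x)\Big\}+o(1).\tag{10}$$

The expression in braces is $G$ with $J_-$ replaced by $c$ and $h$ replaced by $(a-b)_+$. This function is convex and satisfies (2) with $\kappa=1$. These are the only properties of $h$ used in (8) and (9), so both bounds hold for the normalized regret with $\kappa=1$, up to $o(1)$.

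Since $\zeta$ is a positive constant, a sufficiently small constant $\tau$ gives the selector for any $\alpha<2$. This proves (b). In these instances $\bar\eta(\pi)=O(\tau^2)$ for all $\pi$, so an additive error of that order is absorbed by the $o(1)$ term.

For (c), use a single modified gadget that is entered with probability one, with its gates at time $L$. Then (10) holds with $c=0$. By Lemma D.2, the quantity $R_\star(\mathcal C)/(2\tau(1-\gamma)\gamma^L)$ is at most $\delta+o(1)$ for unsatisfiable formulas and at least $1-\delta-o(1)$ for satisfiable ones. Taking $m$ large and then $\tau$ small makes this gap exceed any given constant. $\square$
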